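# Overfitting and the Calibration of Prediction Sets for Right-Censored Outcomes: The Sign and Size of the Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower prediction bounds for a right-censored survival time can be calibrated by inverse-probability-of-censoring weighting (IPCW) or by its augmented version (AIPCW). Existing guarantees bound the coverage error by norms of the errors in two fitted survival curves, and so cannot say on which side of the target the coverage falls. We ask what overfitting does to coverage. Let both curves be correctly specified Cox–Breslow fits, trained on the same $n$ units with $d$ superfluous Gaussian covariates, where $\sqrt n\ll d\ll n/\log n$. We find the leading term of the coverage error, with its constant. It has order $d/n$ for outcome regression and IPCW. For AIPCW it has order $(d/n)^2$, the square of the usual product bound. AIPCW therefore remains efficient for $d=o(n^{3/4})$, and this threshold is sharp. We give conditions under which the first two methods undercover while AIPCW overcovers. We then consider independent multiplicative hazard errors of arbitrary size. A capped AIPCW bound has a finite-sample guarantee with no nuisance term, although neither curve is consistent. This holds throughout the error model exactly when the miscoverage level is at most $1-1/e$.

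## 1 Introduction

### 1.1 Background

Farina, Tchetgen Tchetgen and Kuchibhotla (2025) calibrate lower prediction bounds (LPBs) for a survival time using estimates of the conditional survival and censoring curves. They bound the coverage error of IPCW by the error of the censoring curve, and that of AIPCW by a product of the two errors.

Their simulations contain a pattern that these bounds cannot predict. In the designs with 100 covariates and 1000 training units, Cox-based IPCW undercovers and Cox-based AIPCW overcovers. The Cox models in these designs are misspecified, but they are also fitted with few events per covariate. This raises a question: does overfitting alone push the two methods to opposite sides of the target, and by how much?

The question concerns a particular feature of the procedure. The same fitted curve selects the bound and, inside the augmentation, evaluates it. A noisy curve tends to be optimistic about its own bound, and noisy censoring weights tend to be too large. We show that the AIPCW error pairs these two effects.

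### 1.2 Problem setup

We observe i.i.d. copies of $(X,Y,\Delta)$, where $Y=T\wedge C$, $\Delta=\mathbf 1\{T\le C\}$, and $T$ and $C$ are independent given $X$. For $c\in\{T,C\}$, let $\Lambda_c(t\mid X)$ be the continuous cumulative hazard and $S_c=e^{-\Lambda_c}$. A training set $\mathcal D_1$ yields estimates $\hat\Lambda_c$ and $\hat S_c=e^{-\hat\Lambda_c}$. The calibration set $\mathcal D_2$ is independent of $\mathcal D_1$, and $\mathbb P_1,\mathbb P_2$ denote the two sample averages. We often suppress the covariate argument.

We index the fitted $\beta$-quantile by $s=-\log(1-\beta)$:
$$L_s(x)=\inf\{t:\hat\Lambda_T(t\mid x)\ge s\},\qquad \mathrm{cov}(s)=\mathbb P\{T\ge L_s(X)\mid\mathcal D_1\}.$$
Fix $\alpha\in(0,1)$. Outcome regression (OR) uses $s_\alpha=-\log(1-\alpha)$. The IPCW and AIPCW estimating functions of Farina et al. are
$$\phi^I_s=\frac{\Delta\,[\mathbf 1\{T\ge L_s\}-(1-\alpha)]}{\hat S_C(T)},$$
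$$\phi^A_s=\phi^I_s+\int\frac{\hat\eta_s(u)-(1-\alpha)}{\hat S_C(u)}\,\big[dN_C(u)-\mathbf 1\{Y\ge u\}\,d\hat\Lambda_C(u)\big].$$
Here $N_C(u)=\mathbf 1\{Y\le u,\Delta=0\}$ and $\hat\eta_s(u)=\hat S_T(u\vee L_s)/\hat S_T(u)$. The calibrated levels are
$$\hat s_{\rm IPCW}=\sup\{s:\mathbb P_2\phi^I_s\ge0\},\qquad \hat s_{\rm AIPCW}=\sup\{s:\mathbb P_2\phi^A_s\ge0\},$$
with $\sup\emptyset=0$. We study $\mathrm{cov}(\hat s)$, the coverage conditional on all the data.

### 1.3 Related work

Candès, Lei and Ren (2023) and Gui et al. (2024) treat observed censoring times. For ordinary right-censoring, Farina et al. (2025) build on Robins and Rotnitzky (1992) and Yang, Kuchibhotla and Tchetgen Tchetgen (2024). Sesia and Svetnik (2025) obtain double robustness by capping a calibrated bound at the fitted quantile, a device we borrow. Si and Qiu (2025) obtain asymptotic training-conditional validity when the product of nuisance errors is $o_p(n^{-1/2})$. Recent extensions cover covariate histories (Wang et al., 2026), life histories (Mao, 2026) and competing risks (Yang and Zhao, 2026). To our knowledge, nominal coverage in this literature always requires at least one consistent nuisance estimate, and no exact bias has been derived for fitted models of growing dimension.

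For treatment effects and missing outcomes, Yadlowsky (2022), Jiang et al. (2022) and Celentano and Wainwright (2023) study augmented weighting with $d\asymp n$ and a linear outcome model. With a correct least-squares outcome fit, the augmented estimator is unbiased. Our outcome fit is nonlinear and also defines the target. Newey and Robins (2018) improve on the product bound by fitting the two nuisances on separate samples, whereas our fits share a sample. Testa, Chiaromonte and Roeder (2025) limit the damage when both models are wrong.

Bai et al. (2021) derive an undercoverage of order $d/n$ for uncensored quantile regression. Our OR expansion is an analogue of their result. Overfitting of a single Cox model has been studied by the replica method (Coolen et al., 2017; Massa, Mozeika and Coolen, 2023) and by Gaussian comparison (Ye, Zhang and Zhou, 2022). We need the joint behavior of two fits and their baselines. Our proof uses leave-one-out perturbation, as in El Karoui et al. (2013), and the second-order Stein formula of Bellec and Zhang (2021). Bellec and Koriyama (2024) use Stein identities to compute inner products between estimators in a different problem.

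### 1.4 Our contributions

Theorem 2.4 gives the coverage errors of the unmodified procedures with Cox–Breslow fits. The nuisance errors have order $\sqrt{d/n}$, so it compares with norm-based bounds as follows, apart from sampling terms of order $n^{-1/2}$.

| Method | Norm-based bound | Leading term found here |
|---|---|---|
| OR, IPCW | $\sqrt{d/n}$ | explicit constant $\times\ d/n$ |
| AIPCW | $d/n$ | explicit constant $\times\ (d/n)^2$ |

The product-rate condition requires $d=o(\sqrt n)$, while the actual efficiency threshold is $d=o(n^{3/4})$. Corollary 2.6 shows that the opposite signs seen in the simulations can arise with both models correct. Theorem 2.8 gives a coverage guarantee with neither nuisance estimate consistent, together with the exact range of levels for which it holds.

## 2 Coverage of the IPCW and AIPCW Methods

### 2.1 The bias of the estimating equations

We start from a form of the standard mixed-bias identity. Put $\rho_c=S_c/\hat S_c$ and
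$$D_s(u)=\hat S_T(L_s)\{\rho_T(u\wedge L_s)-\rho_T(L_s)\}.$$
Equivalently, $D_s(u)=S_T(u)\{\hat\eta_s(u)-\mathbb P(T\ge L_s\mid X,T\ge u)\}$. It measures how optimistic the fitted curve is about its own bound at time $u$.

**Lemma 2.1.** *Suppose $\hat S_C(T)$ and $S_C(T)$ are bounded away from zero. Conditionally on $\mathcal D_1$,*
$$\mathbb E\phi^I_s=\mathrm{cov}(s)-(1-\alpha)+\mathbb E\!\int\{S_T(u\vee L_s)-(1-\alpha)S_T(u)\}\,d\rho_C(u),$$
$$\mathbb E\phi^A_s=\mathrm{cov}(s)-(1-\alpha)-\mathbb E\!\int D_s(u)\,d\rho_C(u)+J_s,$$
*where $|J_s|\le\mathbb E\sum_{u\le T}\rho_C(u)\{\hat\Lambda_C(u)-\hat\Lambda_C(u-)\}^2$.*

The proof is in Section S.1 of the Supplement. If $D_s\ge0$ and $\rho_C$ increases, AIPCW underestimates coverage and so selects a conservative bound. Under overfitting neither property holds pointwise, but both can hold on average.

### 2.2 Cox–Breslow fits with many covariates

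**Assumption 2.2 (Cox design).** The covariates are $X=(Z,V)$. The vector $Z\in\mathbb R^k$, $k\ge0$, is bounded with nonsingular covariance, and the law of $(Z,T,C)$ is fixed. The vector $V\sim N(0,I_d)$ is independent of $(Z,T,C)$. On $[0,\tau]$,
$$\Lambda_c(t\mid X)=A_c(t)e^{\theta_c^\top Z},$$
where $A_c$ has a continuous positive derivative. On the support of $Z$, $\inf_z\Lambda_T(\tau\mid z)>s_\alpha$.

Follow-up ends at $\tau$. The outcome is $T\wedge\tau$, a unit reaching $\tau$ is a complete case for calibration, and $L_s$ is capped at $\tau$. Positivity then holds for the true censoring curve.

**Assumption 2.3 (Fitting).** Both curves are fitted on $\mathcal D_1$ from the events before $\tau$, by unpenalized partial likelihood in all $k+d$ covariates and the Breslow baseline. Moreover, $|\mathcal D_1|=n$, $|\mathcal D_2|\asymp n$ and $\sqrt n\ll d\ll n/\log n$.

The fitted curves are invariant under invertible affine transformations of $X$. The analyst therefore need not know the split into $Z$ and $V$, the covariates may be correlated, and the true coefficients may be dense.

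Let $\delta_c$ indicate an observed event of type $c$ before $\tau$. Write $\nu_c=d/(n\,\mathbb E\delta_c)$ for the number of covariates per event. Let $g_c(t,z)=a_c(t)+\vartheta_c^\top z$, with $a_c$ unrestricted, minimize
$$\mathbb E\big[\{\Lambda_c(Y\mid Z)-g_c(Y,Z)\}^2\mid\delta_c=1\big].$$
Define
$$K_c(t\mid z)=\int_0^t(g_c+\Lambda_c)\,d\Lambda_c,$$
$$\omega=\mathbb E[\Lambda_C(\Lambda_T-g_T)\mid\delta_T=1]+\mathbb E[\Lambda_T(\Lambda_C-g_C)\mid\delta_C=1],$$
where the functions in $\omega$ are evaluated at $(Y,Z)$. Let $t^\star(Z)$ be the true conditional $\alpha$-quantile of $T$, and set
$$\gamma_{\rm OR}=(1-\alpha)\{s_\alpha-\mathbb EK_T(t^\star)\},\qquad \gamma_{\rm IPCW}=\mathrm{Cov}\big(K_C(T\wedge\tau),\mathbf 1\{T\ge t^\star\}\big),$$
$$\gamma_{\rm AIPCW}=(1-\alpha)\,\mathbb E\int_0^{t^\star}\Big[\{s_\alpha-K_T(t^\star)+K_T\}\,dK_C+\omega\,(s_\alpha-\Lambda_T)\,d\Lambda_C\Big].$$
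Finally, let $\phi^\star$ be $\phi^A_{s_\alpha}$ computed with the true curves. It is the efficient influence function for the coverage of the oracle LPB.

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3,*
$$\mathrm{cov}(s_\alpha)=1-\alpha-\gamma_{\rm OR}\,\nu_T+o_p(d/n),$$
$$\mathrm{cov}(\hat s_{\rm IPCW})=1-\alpha-\gamma_{\rm IPCW}\,\nu_C+o_p(d/n),$$
$$\mathrm{cov}(\hat s_{\rm AIPCW})=1-\alpha+\gamma_{\rm AIPCW}\,\nu_T\nu_C-\mathbb P_2\phi^\star+o_p(d^2/n^2+n^{-1/2}).$$
*In particular, if $d=o(n^{3/4})$, then*
$$|\mathcal D_2|^{1/2}\{\mathrm{cov}(\hat s_{\rm AIPCW})-(1-\alpha)\}\rightsquigarrow N(0,\mathbb E\phi^{\star2}).$$
*When $\gamma_{\rm AIPCW}\ne0$, this condition on $d$ is also necessary.*

The proof is in Section S.3. It rests on the following description of the fits, proved in Section S.2. Write $(\hat\theta_c,\hat b_c)$ for the fitted coefficients of $(Z,V)$ and $\hat A_c$ for the Breslow estimator.

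**Proposition 2.5.** *Under the same assumptions, both fits exist uniquely with probability tending to one, and the following hold.*

*(a) $\|\hat b_c\|^2=\nu_c\{1+o_p(1)\}$ and $\hat\theta_c=\theta_c+\nu_c\{\vartheta_c+o_p(1)\}$.*

*(b) The jumps of $\hat A_c$ are uniformly $O_p(1/n)$. Also $\hat A_c=\tilde A_c+\mathcal E_c$, where $\sqrt n\,\mathcal E_c$ is uniformly bounded in probability and asymptotically equicontinuous, and, uniformly in $(t,z)$,*
$$e^{\hat\theta_c^\top z}\,d\tilde A_c(t)=\big[1+\nu_c\{g_c(t,z)-\tfrac12+o_p(1)\}\big]\,d\Lambda_c(t\mid z).$$

*(c) $\hat b_T^\top\hat b_C=-\omega\,\nu_T\nu_C+o_p(d^2/n^2)+O_p(\sqrt d/n)$.*

Part (c) is the delicate step. Cauchy–Schwarz gives only $O_p(d/n)$. The term of that order vanishes because the failure and censoring martingales are orthogonal, even though the fits share their data. The next term has the same order as the product of optimism and weight inflation, so it must be computed.

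**Corollary 2.6 (Signs).** *Let $k=1$.*

*(a) Suppose $\theta_T=0$, with $\theta_C$ and both baselines arbitrary. Then $\bar K(t)=\mathbb EK_C(t\mid Z)$ is strictly increasing, $\gamma_{\rm IPCW}>0$, and*
$$\gamma_{\rm OR}=(1-\alpha)s_\alpha(1-s_\alpha),\qquad \gamma_{\rm AIPCW}=(1-\alpha)\int_0^{t^\star}\{s_\alpha(1-s_\alpha)+\Lambda_T^2\}\,d\bar K.$$
*Hence all three constants are positive for $\alpha<1-1/e$. They remain positive for sufficiently small $|\theta_T|$.*

*(b) If $\theta_C=0$ and $\theta_T$ is arbitrary, all three constants are positive for sufficiently small $\alpha$.*

*(c) If $\theta_T=\theta_C>0$ and $A_T(t)=A_C(t)=t$, then $\gamma_{\rm AIPCW}<0$ when $\tau$, and then $\alpha$, are sufficiently small.*

The proof is in Section S.4. In cases (a) and (b), for $d\gg n^{3/4}$,
$$\mathbb P\{\mathrm{cov}(\hat s_{\rm IPCW})<1-\alpha<\mathrm{cov}(\hat s_{\rm AIPCW})\}\to1.$$
Part (c) shows that this ordering is not universal. Overfitting also inflates the true coefficients, and an inflated shared risk factor can reverse the sign.

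### 2.3 Errors that do not vanish

We now isolate the effect of noise and allow it to have any size. The statements below are conditional on $\mathcal D_1$. They involve no Cox model, Gaussian design or horizon $\tau$.

**Assumption 2.7 (Multiplicative noise).** The true hazards depend on $X$ only through some $Z=Z(X)$, and $T$ is finite. The fits satisfy $\hat\Lambda_c=\xi_c(X)\Lambda_c$ with $\xi_c>0$. The factor $\xi_T$ is independent of $(Z,\xi_C)$, and $\mathbb E(\xi_C\mid Z)\ge1$. Finally, $\hat S_C(T)\wedge S_C(T)\ge1/w_0$ almost surely.

The law of $\xi_T$ is unrestricted, so the survival fit may be biased. Neither $Z$ nor the noise laws need be known. An example is a pair of Cox risk scores contaminated by independent bounded errors $G_T,G_C$, with baselines refitted on the population. Then $\xi_c=e^{G_c}/\mathbb Ee^{G_c}$.

Define the capped level
$$\hat s_{\rm cap}=\sup\{s\le s_\alpha:\mathbb P_2\phi^A_s\ge0\}.$$

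**Theorem 2.8.** *Let $\epsilon\in(0,1)$ and $\mathrm{err}=K_0w_0\{\log(2/\epsilon)/|\mathcal D_2|\}^{1/2}$, for a universal constant $K_0$. Under Assumption 2.7, the following hold.*

*(a) If $\alpha\le1-1/e$, then $\mathrm{cov}(\hat s_{\rm cap})\ge1-\alpha-\mathrm{err}$ with probability at least $1-\epsilon$.*

*(b) For every $\alpha$, $\mathrm{cov}(\hat s_{\rm IPCW})\le1-\alpha+\mathrm{err}$ with probability at least $1-\epsilon$. If $\alpha\le1-1/e$ and $\mathbb E\xi_T\le1$, then also $\mathrm{cov}(s_\alpha)\le1-\alpha$.*

*(c) For every $\alpha>1-1/e$, there are a law and fits satisfying the assumption for which $\mathrm{cov}(\hat s_{\rm cap})$ converges in probability to a limit below $1-\alpha$.*

The proof is in Section S.5. Part (a) is an asymptotic probably-approximately-correct guarantee in the sense of Farina et al., with no nuisance term. Part (b) shows that it is not inherited from the two simpler methods, which can both err in the opposite direction.

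## 3 A Worked Example

Let $k=0$, let $T$ and $C$ be standard exponential, and let $\tau$ be large. Then $g_c(t)=t$, $K_c(t)=t^2$ and $\omega=0$. With $s=s_\alpha$, the constants approach
$$\gamma_{\rm OR}=e^{-s}s(1-s),\qquad\gamma_{\rm IPCW}=e^{-s}s(2+s),\qquad\gamma_{\rm AIPCW}=e^{-s}s^3(1-s/2).$$
At $\alpha=0.1$ these are $0.085$, $0.200$ and $0.0010$. With five events of each type per covariate, the leading terms are $-1.7$, $-4.0$ and $+0.004$ percentage points. These figures evaluate the expansion and are not simulation results. To leading order, IPCW calibration more than doubles the error of the uncalibrated bound here, although censoring is completely independent and its model is correct.

## 4 Discussion

With Cox–Breslow fits, the AIPCW coverage bias is of fourth order in the size of the nuisance errors. Under multiplicative noise, the capped AIPCW bound is protected from undercoverage at all conventional levels.

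Theorem 2.4 assumes correct models and Gaussian superfluous covariates, and it does not reach $d\asymp n$. It shows that overfitting alone can produce the signs reported by Farina et al. It does not determine how much of their observed error is due to misspecification. Theorem 2.8 requires independent errors that are proportional over time, and it does not cover an omitted confounder. The corresponding analysis for penalized fits remains open.

---

# Supplement

## S.1 Proof of Lemma 2.1 and an empirical process bound

Let $f=\mathbf 1\{T\ge L_s\}$. Given $(X,T)$, the mean of $\phi^I_s$ is $\rho_C(T)\{f-(1-\alpha)\}$. Writing $\rho_C(T)=1+\int\mathbf 1\{u\le T\}\,d\rho_C(u)$ and averaging over $T$ gives the first identity.

The conditional mean of the augmentation is
$$\int_0^T\{\hat\eta_s-(1-\alpha)\}\,\rho_C\,(d\Lambda_C-d\hat\Lambda_C).$$
The measure $\rho_C(d\hat\Lambda_C-d\Lambda_C)$ equals $d\rho_C$, except that a jump of size $j$ in $\hat\Lambda_C$ adds mass $\rho_C(j-1+e^{-j})\in[0,\rho_Cj^2]$. Up to this remainder,
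$$\mathbb E(\phi^A_s\mid X,T)=f-(1-\alpha)+\int_0^T(f-\hat\eta_s)\,d\rho_C.$$
Finally, $\mathbb E[\mathbf 1\{T\ge u\}\{f-\hat\eta_s(u)\}\mid X]=-D_s(u)$. ∎

**Lemma S.1.** *Let $f_s$ be a difference of two functions, each bounded by $w$ and monotone in $s$. Then*
$$\mathbb E\sup_s|(\mathbb P_2-\mathbb E)f_s|\lesssim w\,|\mathcal D_2|^{-1/2}.$$
*If $w$ is fixed, $f$ is uniformly bounded, and $\|f_s-f\|_{L^2}\to0$ uniformly over a set of levels, then $(\mathbb P_2-\mathbb E)(f_s-f)=o_p(|\mathcal D_2|^{-1/2})$ uniformly over that set.*

*Proof.* For a monotone family, partition the range of its mean into steps of size $w\delta^2$, using one-sided limits at jumps. This gives $O(\delta^{-2})$ brackets of $L^2$ size $O(w\delta)$. Differences therefore have bracketing entropy $O(\log(2/\delta))$, whatever the distribution. Both claims follow from the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34). ∎

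The lemma applies to $\phi^I_s$ and $\phi^A_s$ when the weights are bounded, because $\mathbf 1\{T\ge L_s\}$ and $\hat\eta_s(u)$ are nonincreasing in $s$.

## S.2 Proof of Proposition 2.5

Put $\kappa=d/n$, so that $n^{-1/2}=o(\kappa)$ and $\kappa\log n\to0$. In this section and the next, order symbols are understood in probability. We drop the subscript $c$ when only one fit is involved.

**Preliminaries.** Let $\mathbf X=[\mathbf Z,\mathbf V]$ be the training design. Regard the log partial likelihood at linear predictor $\mathbf Z\theta+h$ as a function of $h\in\mathbb R^n$. Let $r(h)$ be its gradient and $-H(h)$ its Hessian, and put $r_0=r(0)$ and $H_0=H(0)$. These functions do not involve $\mathbf V$. Explicitly,
$$r(h)=\delta-\sum_tp_t,\qquad H(h)=\sum_t\{\mathrm{diag}(p_t)-p_tp_t^\top\}.$$
The sums run over the $m=\sum_i\delta_i$ event times, and $p_t$ is the probability vector with entries proportional to $\mathbf 1\{Y_i\ge t\}e^{\theta^\top Z_i+h_i}$.

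A positive fraction of units reaches $\tau$. So for $\|h\|_\infty\le1$, all entries of $p_t$ are $O(1/n)$. Consequently $\|r(h)\|_\infty$ and $\|H(h)\|$ are bounded, the off-diagonal entries of $H(h)$ are $O(1/n)$, and $\mathrm{tr}\,H(h)=m+O(1)$. Each quadratic form in $H(h)$ is a sum of variances under the $p_t$. These weights change by a factor of at most $e^{2\|h\|_\infty}$, so
$$\|H(h)-H_0\|\lesssim\|h\|_\infty.\tag{E.1}$$

Let $M=\delta-\Lambda(Y\mid Z)$. Let $F(t)=\mathbb P(Y\le t,\delta=1)$, with empirical version $\hat F$. Write $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for moments given $Y=t,\delta=1$, and put $\mathcal I=\int\mathrm{Var}_t(Z)\,dF\succ0$. The normal equations give
$$\vartheta=\mathcal I^{-1}\!\int\mathrm{Cov}_t\{Z,\Lambda(t\mid Z)\}\,dF,\qquad g(t,z)=\mathbb E_t\Lambda(t\mid Z)+\vartheta^\top(z-\mathbb E_tZ).\tag{E.2}$$

We use the following standard facts about the fixed-dimensional model (Andersen and Gill, 1982). Risk-set averages of a fixed bounded function converge uniformly at rate $n^{-1/2}$, and
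$$\max_i|r_{0i}-M_i|=O(n^{-1/2}),\qquad\mathbf Z^\top r_0=O(\sqrt n),\qquad\mathbf Z^\top H_0\mathbf Z/n\to\mathcal I.$$
The martingale property gives $\mathbb EM^2=\mathbb E\delta$ and $\mathbb E(M\mid Y\ge t,Z)=-\Lambda(t\mid Z)$. The failure and censoring martingales are orthogonal.

Now condition on all training data except $\mathbf V$. Let $\Gamma$ be symmetric with bounded norm, and let $a,a'\in\mathbb R^n$ have norm $O(\sqrt n)$. Bernstein's inequality, with a net of the sphere for the first claim, gives
$$\begin{gathered}\|\mathbf V^\top\Gamma\mathbf V-(\mathrm{tr}\,\Gamma)I\|\lesssim n\sqrt\kappa,\qquad\|\mathbf V^\top a\|\lesssim n\sqrt\kappa,\\ |a^\top\mathbf V\mathbf V^\top a'-d\,a^\top a'|\lesssim n\sqrt{d\log n}\end{gathered}\tag{E.3}$$
with probability $1-O(n^{-2})$. These bounds thus hold simultaneously for $O(n)$ choices of $\Gamma,a,a'$. Also $\max_i\|V_i\|\lesssim\sqrt d$. In particular, in operator norm,
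$$\mathbf X^\top H_0\mathbf X=\mathrm{diag}(n\mathcal I,mI_d)+o(n).\tag{E.4}$$

**Step 1: existence and a uniform bound on the predictors.** Let $\Omega$ be the open set of matrices $\mathbf V$ such that, for both fits,
$$\|\mathbf X\|<a_0\sqrt n,\qquad\sigma_{\min}(H_0^{1/2}\mathbf X)>\sqrt n/a_0,\qquad\|\mathbf X^\top r_0\|<a_0n\sqrt\kappa.$$
For a large constant $a_0$, these inequalities hold with $a_0/2$ in place of $a_0$ with probability tending to one. Then $\Omega$ contains the Frobenius ball of radius 2 around $\mathbf V$. It also contains each matrix $\mathbf V^{(i)}$ obtained by setting row $i$ to zero.

Choose a smooth $\chi$ that is the identity on $[-\varepsilon,\varepsilon]$, with $|\chi|\le2\varepsilon$ and $0<\chi'\le1$. Applying it coordinatewise, define
$$\tilde r(h)=r(\chi(h))-H_0\{h-\chi(h)\}.$$
By (E.1), its Jacobian $-\tilde H$ satisfies $\|\tilde H-H_0\|\lesssim\varepsilon$ everywhere. Fix $\varepsilon$ small. On $\Omega$, the map $\zeta\mapsto-\mathbf X^\top\tilde r(\mathbf X\zeta)$ is then strongly monotone with constant of order $n$. It has a unique zero $\zeta=(\zeta_Z,b)$, which is smooth in $\mathbf V$, and
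$$\|\zeta-\zeta'\|\lesssim n^{-1}\|\mathbf X^\top\tilde r(\mathbf X\zeta')\|\quad\text{for every }\zeta'.\tag{E.5}$$
Taking $\zeta'=0$ gives $\|\zeta\|\lesssim\sqrt\kappa$ throughout $\Omega$.

Let $\zeta^{(i)}$ be the zero for $\mathbf V^{(i)}$, and let $h^{(i)}=[\mathbf Z,\mathbf V^{(i)}]\zeta^{(i)}$. Since $\zeta^{(i)}$ is independent of $V_i$, the numbers $x_i=V_i^\top b^{(i)}$ satisfy $\max_i|x_i|\lesssim\sqrt{\kappa\log n}$.

We have $|h^{(i)}_i|\lesssim1$ and $\|h^{(i)}\|\lesssim\sqrt d$. The entrywise bounds on $H_0$ then give $|\tilde r_i(h^{(i)})|\lesssim1$. The vector $\mathbf X\zeta^{(i)}$ differs from $h^{(i)}$ only by $x_i$ in coordinate $i$. Therefore
$$\|\mathbf X^\top\tilde r(\mathbf X\zeta^{(i)})\|\lesssim\sqrt n\,|x_i|+\|V_i\|\,|\tilde r_i(h^{(i)})|\lesssim\sqrt{d\log n}.$$
By (E.5), the vector $h=\mathbf X\zeta$ satisfies, uniformly in $i$,
$$|h_i|\lesssim\|\zeta_Z\|+|x_i|+\|V_i\|\,\|\zeta-\zeta^{(i)}\|\lesssim\sqrt{\kappa\log n}\to0.$$
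The clipping is thus inactive. So $\zeta$ is a stationary point of the concave log partial likelihood, with nonsingular Hessian. Hence $(\hat\theta,\hat b)=(\theta+\zeta_Z,b)$ is the unique maximizer.

**Step 2: in-sample averages.** The mean value formula, (E.1) and (E.4) give $b=\mathbf V^\top r_0/m+o(\sqrt\kappa)$ in norm. By (E.3) and martingale orthogonality,
$$\|b\|^2=\nu+o(\kappa),\qquad q:=b_T^\top b_C=o(\kappa).$$
Let $v=\mathbf Vb$, so $\|v\|_\infty=o(1)$. For a vector $a$ with bounded entries that does not depend on $\mathbf V$, (E.3) gives
$$\mathbb P_1[av]=\nu\,\mathbb P_1[aM]+o(\kappa),\qquad\mathbb P_1[av^2]=\nu\,\mathbb P_1a+o(\kappa).$$
Thus, uniformly over $O(n)$ such vectors,
$$\mathbb P_1[a(e^v-1)]=\nu\,\mathbb P_1[a(M+\tfrac12)]+o(\kappa).\tag{E.6}$$

**Step 3: the coefficients of $Z$ and the baseline.** Put $R_t=\mathbf 1\{Y\ge t\}e^{\theta^\top Z}$. Apply (E.6) to $a=R_tf$, where $f$ is 1 or a coordinate of $Z$. There are only $O(n)$ distinct such vectors. Uniformly in $t$,
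$$\mathbb P_1[R_tfe^h]=\mathbb E\big[R_tf\{1+\tfrac\nu2-\nu\Lambda(t\mid Z)+\zeta_Z^\top Z\}\big]+o(\kappa+\|\zeta_Z\|),\tag{E.7}$$
where $\zeta_Z$ is held fixed in the expectation. The fitted risk-set mean of $Z$ is therefore
$$\mathbb E_tZ+\mathrm{Cov}_t\{Z,\zeta_Z^\top Z-\nu\Lambda(t\mid Z)\}+o(\kappa+\|\zeta_Z\|).$$
Insert this into the score equation for $Z$, and use $\mathbb P_1[\delta(Z-\mathbb E_YZ)]=O(n^{-1/2})$. By (E.2), $\zeta_Z=\nu\vartheta+o(\kappa)$. This proves (a).

Let $Q(t)=\mathbb P_1[R_te^h]$, so that $\hat A=\int Q^{-1}d\hat F$. Define
$$\tilde A=\int Q^{-1}dF,\qquad\mathcal E=\int Q^{-1}d(\hat F-F).$$
Since $dF=\mathbb E(R_t)\,dA$, equations (E.2) and (E.7) give the formula in (b). The function $Q^{-1}$ is bounded and monotone. By integration by parts, the oscillation of $\mathcal E$ on any interval is at most a constant times that of $\hat F-F$. Donsker's theorem and the continuity of $F$ give the claims about $\mathcal E$. The jumps of $\hat A$ are $1/(nQ)$. This proves (b).

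**Step 4: the inner product of the residuals.** Put $B(t)=\int_0^tg\,d\Lambda$, so that $K=B+\Lambda^2/2$. Evaluate all functions at $(Y,Z)$. By (b), the fitted residuals satisfy, uniformly over the sample,
$$r=M-\Lambda(e^v-1)-\nu(B-\Lambda/2)+o(\kappa).$$
By (E.3), $\mathbb P_1[\Lambda_T\Lambda_Cv_Tv_C]=q\,\mathbb P_1[\Lambda_T\Lambda_C]+o(\kappa)=o(\kappa)$. Also $\mathbb P_1[M_TM_C]=O(n^{-1/2})$. Multiplying the two expansions and using (E.6) gives
$$\mathbb P_1[r_Tr_C]=-\nu_T\mathbb E[M_C(\Lambda_TM_T+B_T)]-\nu_C\mathbb E[M_T(\Lambda_CM_C+B_C)]+o(\kappa).$$
Writing $M_T(t)$ for the failure martingale,
$$\Lambda_TM_T+B_T=\int\Lambda_T(t)\,dM_T(t)+\int_0^Y(g_T-\Lambda_T)\,d\Lambda_T.$$
The first term is orthogonal to $M_C$. For the second, use $\mathbb E(M_C\mid Y\ge t,Z)=-\Lambda_C(t\mid Z)$. This yields
$$\mathbb E[M_C(\Lambda_TM_T+B_T)]=\mathbb E[\delta_T\Lambda_C(\Lambda_T-g_T)].$$
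Together with the symmetric identity, we obtain
$$r_T^\top r_C=-d\{\omega+o(1)\}.\tag{E.8}$$

**Step 5: the inner product of the coefficients.** Bellec and Zhang (2021, Theorem 2.1 and (2.6)) show that a standard Gaussian vector $\mathbf V$ and a Lipschitz vector field $\Phi$ satisfy
$$\mathbb E\{\langle\mathbf V,\Phi\rangle-\operatorname{div}\Phi\}^2\le\mathbb E\|\Phi\|^2+\mathbb E\|\nabla\Phi\|_F^2.\tag{E.9}$$
We apply this in $\mathbb R^{n\times d}$. On $\Omega$, write $r=\tilde r(\mathbf X\zeta)$ and define
$$\Phi=\min\{1,\mathrm{dist}_F(\mathbf V,\Omega^c)\}\;r_Tb_C^\top.$$
Set $\Phi=0$ off $\Omega$. The score equation $\mathbf V^\top r_T=0$ gives $\langle\mathbf V,\Phi\rangle=0$.

Let $P=(\mathbf X^\top\tilde H\mathbf X)^{-1}$. Let $\mathbf e_i$ be the $i$th basis vector of $\mathbb R^n$, and let $\mathbf f_j$ be the basis vector of $\mathbb R^{k+d}$ for the $j$th coordinate of $V$. Differentiating the score equation with respect to $V_{ij}$ gives
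$$\partial_{ij}\zeta=P(\mathbf f_jr_i-\mathbf X^\top\tilde H\mathbf e_ib_j),$$
$$\partial_{ij}r=-(\tilde H-\tilde H\mathbf XP\mathbf X^\top\tilde H)\mathbf e_ib_j-\tilde H\mathbf XP\mathbf f_jr_i.$$
On $\Omega$ we have $\|P\|\lesssim1/n$, $\|r\|^2\lesssim n$ and $\|b\|^2\lesssim\kappa$. It follows that
$$\sum_{ij}\|\partial_{ij}\zeta\|^2\lesssim\kappa,\qquad\sum_{ij}\|\partial_{ij}r\|^2\lesssim d.$$
Thus $\Phi$ is Lipschitz and $\|\Phi\|^2+\|\nabla\Phi\|_F^2\lesssim d$. By (E.9), $\operatorname{div}\Phi=O(\sqrt d)$.

With probability tending to one, the cutoff equals one near $\mathbf V$ and $\tilde H=H(h)$. Write $\bar b=(0,b)$, and let $P^{VV}$ be the $V$-block of $P$. Then
$$\begin{aligned}\operatorname{div}\Phi={}&-q\operatorname{tr}(H_T-H_T\mathbf XP_T\mathbf X^\top H_T)+r_T^\top r_C\operatorname{tr}P_C^{VV}\\&-r_T^\top H_T\mathbf XP_T\bar b_C-\bar b_C^\top P_C\mathbf X^\top H_Cr_T.\end{aligned}$$
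The last two terms are $O(\sqrt\kappa)$. The first trace is $m_T+O(d)$, since the subtracted matrix has bounded norm and rank at most $k+d$. By (E.1) and (E.4), the second trace is $\nu_C\{1+o(1)\}$. Substituting (E.8) and solving for $q$ proves (c). ∎

## S.3 Proof of Theorem 2.4

Condition on $\mathcal D_1$. For a new unit, the variables $G_c=\hat b_c^\top V$ are centered, jointly Gaussian, and independent of $(Z,T,C)$. Their variances are $\nu_c+o(\kappa)$ and their covariance is $q$.

Since $\kappa\log n\to0$, we have $\mathbb P(|G_c|>\varepsilon)=o(n^{-2})$. We may therefore replace $G_c$ by $\chi(G_c)$ in the fitted curves. With probability tending to one this changes no calibration term, and it changes every coverage by $o(n^{-2})$. The fitted cumulative hazards are now uniformly bounded, and $J_s=O(1/n)$ in Lemma 2.1.

**Step 1: removing the Breslow fluctuations.** Use a tilde for quantities computed with $\tilde A_c$ in place of $\hat A_c$. The derivative of $\tilde\Lambda_T$ is bounded above and away from zero. Hence, uniformly in $s$ and $X$,
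$$|L_s-\tilde L_s|+\|D_s-\tilde D_s\|_\infty+\|\rho_C-\tilde\rho_C\|_\infty\lesssim n^{-1/2}.$$
The Lipschitz constant of $\tilde\rho_c$ in time is $O(|G_c|+\kappa)$. The function $D_s$ has uniformly bounded variation, and $\|D_s\|_\infty\lesssim|G_T|+\kappa$. It follows that
$$\mathbb E\int(D_s-\tilde D_s)\,d\tilde\rho_C=o(n^{-1/2}).$$

Put $y=\rho_C-\tilde\rho_C$, and let $y_N$ be its linear interpolant on $N$ equal intervals. Integrating the term in $y-y_N$ by parts gives
$$\Big|\int D_s\,dy\Big|\lesssim N\|D_s\|_\infty\|y\|_\infty+\|y-y_N\|_\infty.$$
For fixed $N$, the first term has mean $o(n^{-1/2})$. By Proposition 2.5(b), $\sqrt n\,y$ is asymptotically equicontinuous, uniformly in $X$. Letting $n\to\infty$ and then $N\to\infty$ yields, uniformly in $s$,
$$\mathbb E\int D_s\,d\rho_C=\mathbb E\int\tilde D_s\,d\tilde\rho_C+o(n^{-1/2}).\tag{E.10}$$
In $\mathrm{cov}(s)$ and in the IPCW bias, the same replacement costs $O(n^{-1/2})=o(\kappa)$.

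**Step 2: optimism of the survival fit.** Until Step 4, bounds are uniform over $|s-s_\alpha|\le\eta_n$, for any given $\eta_n\to0$. Let $t_s$ solve $\Lambda_T(t_s\mid Z)=s$, and drop the subscript $T$. By Proposition 2.5(b),
$$\tilde\Lambda=e^{\chi(G)}\{\Lambda+\nu(B-\Lambda/2)+o(\kappa)\}.$$
If $|G|$ is below a small fixed constant, then $\tilde L_s<\tau$, $\tilde\Lambda(\tilde L_s)=s$ and $|\tilde L_s-t_s|\lesssim|G|+\kappa$. Taylor expansion gives
$$\tilde\rho_T(u)=1+G\Lambda+\tfrac12G^2(\Lambda^2+\Lambda)+\nu(B-\Lambda/2)+\mathrm{Rem},$$
$$\tilde\rho_T(\tilde L_s)=1+Gs+\tfrac12G^2(s^2-s)+\nu\{B(t_s)-s/2\}+\mathrm{Rem},$$
where $|\mathrm{Rem}|\lesssim|G|^3+\kappa|G|+o(\kappa)$. Moreover,
$$\tilde D_s(u)=e^{-s}\mathbf 1\{u<t_s\}\{\tilde\rho_T(u)-\tilde\rho_T(\tilde L_s)\}$$
up to an error of $L^1(du)$ norm $O\{(|G|+\kappa)^3\}$. Indeed, the two sides differ only between $t_s$ and $\tilde L_s$, where the difference in braces is $O\{(|G|+\kappa)^2\}$. For larger $|G|$, these expansions hold trivially because the remainder $|G|^3$ dominates.

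Let $\mathbb E_V$ denote averaging over $V$ alone. In $L^1(du)$, uniformly in $Z$,
$$\begin{aligned}\mathbb E_V\tilde D_s&=(1-\alpha)\nu_T\mathbf 1\{u<t^\star\}\{s_\alpha-K_T(t^\star)+K_T(u)\}+o(\kappa),\\ \mathbb E_V[G_T\tilde D_s]&=(1-\alpha)\nu_T\mathbf 1\{u<t^\star\}\{\Lambda_T(u)-s_\alpha\}+o(\kappa).\end{aligned}\tag{E.11}$$
Similarly,
$$\mathrm{cov}(s_\alpha)=(1-\alpha)\,\mathbb E\tilde\rho_T(\tilde L_{s_\alpha})+o(\kappa)=1-\alpha-\gamma_{\rm OR}\nu_T+o(\kappa),$$
which is the first assertion.

**Step 3: inflation of the weights.** We have $d\tilde\rho_C=\psi\,d\Lambda_C$, where
$$\psi=\tilde\rho_C\Big(e^{\chi(G_C)}\big[1+\nu_C\{g_C-\tfrac12+o(1)\}\big]-1\Big)$$
and the $o(1)$ term does not depend on $V$. Uniformly in $(u,Z)$,
$$\mathbb E_V\psi=\nu_C(g_C+\Lambda_C)+o(\kappa),\qquad\partial\psi/\partial G_C=1+O(|G_C|+\kappa).\tag{E.12}$$

Write $G_C=\mu+G'$, where $\mu=qG_T/\|\hat b_T\|^2$ and $G'$ is independent of $G_T$. By (E.12),
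$$\mathbb E_V(\psi\mid G_T)=\mathbb E_V\psi(G')+\mu+O(\mu^2+\sqrt\kappa\,|\mu|).$$
Since $\|\mu\|_{L^2}\asymp|q|/\sqrt\kappa\lesssim\sqrt\kappa$, centering gives
$$\mathbb E_V(\psi\mid G_T)=\mathbb E_V\psi+\mu+\mathrm{Rem}',\qquad\|\mathrm{Rem}'\|_{L^2}\lesssim|q|.\tag{E.13}$$
The function $\tilde D_s$ depends on $V$ only through $G_T$ and has $L^2$ norm $O(\sqrt\kappa)$. Therefore
$$\mathbb E\int\tilde D_s\,d\tilde\rho_C=\mathbb E\int\Big\{\mathbb E_V\tilde D_s\;\mathbb E_V\psi+\frac q{\|\hat b_T\|^2}\mathbb E_V[G_T\tilde D_s]\Big\}d\Lambda_C+O(\sqrt\kappa\,|q|).$$
By (E.11), (E.12) and Proposition 2.5(c), this equals $\gamma_{\rm AIPCW}\nu_T\nu_C+o(\kappa^2+n^{-1/2})$. With Lemma 2.1 and (E.10), we obtain
$$\mathbb E\phi^A_s=\mathrm{cov}(s)-(1-\alpha)-\gamma_{\rm AIPCW}\nu_T\nu_C+o(\kappa^2+n^{-1/2}).\tag{E.14}$$

Proposition 2.5(c) also gives $\|\mu\|_{L^2}\lesssim\kappa^{3/2}+n^{-1/2}=o(\kappa)$. By (E.13), we may therefore replace $d\tilde\rho_C$ by $\nu_C\,dK_C$ in the IPCW bias, and then $\tilde L_s$ by $t^\star$, at a total cost of $o(\kappa)$. By Fubini's theorem,
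$$\mathbb E\phi^I_s=\mathrm{cov}(s)-(1-\alpha)+\gamma_{\rm IPCW}\nu_C+o(\kappa).\tag{E.15}$$

**Step 4: calibration.** By Lemmas 2.1 and S.1 and Step 1, both $\mathbb P_2\phi^I_s$ and $\mathbb P_2\phi^A_s$ converge, uniformly over $s\ge0$, to
$$\mathbb E\max\{e^{-s},S_T(\tau\mid Z)\}-(1-\alpha).$$
This limit is nonincreasing, vanishes at $s_\alpha$, and is strictly decreasing near $s_\alpha$. Both calibrated levels thus converge to $s_\alpha$. Choose $\eta_n\to0$ so that they lie within $\eta_n/2$ of it with probability tending to one.

Integration by parts gives
$$|\phi^A_s-\phi^\star|\lesssim\big|\mathbf 1\{T\ge L_s\}-\mathbf 1\{T\ge t^\star\}\big|+|L_s-t^\star|+\sum_c\|\hat\Lambda_c-\Lambda_c\|_\infty.$$
The right side tends to zero in $L^2$, uniformly over $|s-s_\alpha|\le\eta_n$. Since $\mathbb E\phi^\star=0$, Lemma S.1 gives, on this window,
$$\mathbb P_2\phi^A_s=\mathbb E\phi^A_s+\mathbb P_2\phi^\star+o(n^{-1/2}),\qquad\mathbb P_2\phi^I_s=\mathbb E\phi^I_s+o(\kappa).$$
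Each empirical function takes both nonnegative and negative values in every neighborhood of its calibrated level. Also, $\mathrm{cov}(s)$ is continuous for $s>0$, because $\chi(G_T)$ has a continuous law. Equations (E.14) and (E.15) now give the remaining expansions.

The last assertions follow from the central limit theorem and $\sqrt n\,\nu_T\nu_C\asymp(d/n^{3/4})^2$. ∎

## S.4 Proof of Corollary 2.6

By (E.2), $\vartheta_c$ has the sign of $\theta_c$. If $\theta_c=0$ for one of the two fits, then $g_c=\Lambda_c$ and $K_c=\Lambda_c^2$. In that case $\omega=0$: one term has a zero residual, and the other pairs a residual with a function of time alone.

(a) Replacing $Z$ by $-Z$ if necessary, take $\theta_C\ge0$. For the censoring fit, $\mathbb E_0$ tilts the law of $Z$ by $e^{\theta_CZ}$, and $\mathbb E_t$ reweights it further by the nonincreasing function $S_C(t\mid Z)$. Thus $\mathbb E_tZ\le\mathbb E_0Z$, and
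$$\mathbb E[e^{\theta_CZ}g_C(t,Z)]=\mathbb Ee^{\theta_CZ}\,\{\mathbb E_t\Lambda_C(t\mid Z)+\vartheta_C(\mathbb E_0Z-\mathbb E_tZ)\}\ge0.$$
So $\bar K$ is strictly increasing. Since $T$ is independent of $Z$,
$$\gamma_{\rm IPCW}=\mathrm{Cov}(\bar K(T\wedge\tau),\mathbf 1\{T\ge t^\star\})>0.$$
The other two formulas follow from $K_T=\Lambda_T^2$. All three constants are continuous in $\theta_T$.

(b) Take $\theta_T\ge0$. Given $Z$, the indicator $\mathbf 1\{T\ge t^\star\}$ has mean $1-\alpha$ and is positively correlated with $\Lambda_C^2(T\wedge\tau)$. Hence $\gamma_{\rm IPCW}>0$.

Put $g_0=g_T(0,Z)=\vartheta_T(Z-\mathbb E_0Z)$, where $\mathbb E_0$ now tilts by $e^{\theta_TZ}$. As $\alpha\to0$, we have $dK_T=\{g_0+o(1)\}d\Lambda_T$ on $[0,t^\star]$. Hence
$$\frac{\gamma_{\rm OR}}{s_\alpha}\to1-\mathbb Eg_0,\qquad\frac{\gamma_{\rm AIPCW}}{s_\alpha^3}\to\Big\{\frac{A_C'(0)}{A_T'(0)}\Big\}^2\mathbb E[e^{-2\theta_TZ}(1-g_0/3)].$$
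The mean of $Z$ increases with the tilt, so $\mathbb Eg_0\le0$ and $\mathbb E[e^{-2\theta_TZ}g_0]\le0$. Both limits are positive.

(c) The same calculation gives $\gamma_{\rm AIPCW}/s_\alpha^2\to\mathbb E[g_0(1-g_0/2)]+\omega/2$. As $\tau\to0$, (E.2) gives $\vartheta_T\asymp\tau$. Thus $\mathbb Eg_0=-\vartheta_T(\mathbb E_0Z-\mathbb EZ)$ is negative and of order $\tau$, while $\mathbb Eg_0^2$ and $\omega$ are $O(\tau^2)$. ∎

## S.5 Proof of Theorem 2.8

Under Assumption 2.7, $\mathrm{cov}(s)=\mathbb Ee^{-s/\xi_T}$, which is continuous in $s$. For $s>0$, we have $D_s(u)=e^{-s}\ell_x(\xi_T)$ at $x=\Lambda_T(u\mid Z)$, where
$$\ell_x(\xi)=\mathbf 1\{\xi x<s\}\{e^{(\xi-1)x}-e^{s-s/\xi}\}.$$
In particular, $\mathbb E\ell_0(\xi_T)=1-e^s\,\mathrm{cov}(s)$. The next lemma shows that a fit which is optimistic on average at time zero is optimistic on average at every later time.

**Lemma S.2.** *If $0<s\le1$, then $\ell_x(\xi)\ge(1-x/s)_+\,\ell_0(\xi)$ for all $x\ge0$ and $\xi>0$.*

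*Proof.* The inequality $1-1/\xi\le\log\xi$ and the concavity of $\xi^s$ give
$$e^{s-s/\xi}\le\xi^s\le1+s(\xi-1).\tag{E.16}$$
If $x<s$ and $\xi x<s$, then
$$\ell_x-(1-x/s)\ell_0=\{e^{(\xi-1)x}-1\}-\frac xs\{e^{s-s/\xi}-1\}.\tag{E.17}$$
The first term is at least $x(\xi-1)$, and by (E.16) the subtracted term is at most $x(\xi-1)$.

If $x<s\le\xi x$, then $\xi>1$, so $\ell_0<0=\ell_x$.

If $x\ge s$, then $\ell_x=0$ unless $\xi x<s$. In that case $\xi<1$ and $(\xi-1)x\ge(\xi-1)s/\xi$, so $\ell_x\ge0$. ∎

Put
$$\bar\rho(u\mid Z)=\mathbb E\big[e^{(\xi_C-1)\Lambda_C(u\mid Z)}\mid Z\big].$$
As a function of $\Lambda_C$, this is convex, equals one at zero, and is at least one by Jensen's inequality. So $\bar\rho$ is nondecreasing in $u$. Positivity bounds the variation of $\rho_C$ on $[0,T]$, which justifies the uses of Fubini's theorem below.

By Lemma S.1 and McDiarmid's inequality, with probability at least $1-\epsilon$,
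$$\sup_s|(\mathbb P_2-\mathbb E)\phi^I_s|\vee\sup_s|(\mathbb P_2-\mathbb E)\phi^A_s|\le\mathrm{err}.$$
We work on this event in (a) and (b).

(a) Since $\xi_T$ is independent of $(Z,\xi_C)$, Lemma 2.1 gives
$$\mathrm{cov}(s)-(1-\alpha)-\mathbb E\phi^A_s=e^{-s}\,\mathbb E\int\bar\ell\{\Lambda_T(u\mid Z)\}\,d\bar\rho(u\mid Z),\tag{E.18}$$
where $\bar\ell(x)=\mathbb E\ell_x(\xi_T)$. Let $0<s\le s_\alpha\le1$ satisfy $\mathbb P_2\phi^A_s\ge0$.

If $\bar\ell(0)\le0$, then $\mathrm{cov}(s)\ge e^{-s}\ge1-\alpha$. Otherwise Lemma S.2 gives $\bar\ell\ge0$ everywhere, and (E.18) gives
$$\mathrm{cov}(s)\ge1-\alpha+\mathbb E\phi^A_s\ge1-\alpha-\mathrm{err}.$$
Since $\mathrm{cov}(0)=1$ and coverage is continuous, the bound holds at $\hat s_{\rm cap}$.

(b) Given $(Z,T)$, the weight $\rho_C(T)$ and the indicator $\mathbf 1\{\xi_T\Lambda_T(T)\ge s\}$ are independent. Their conditional means are both nondecreasing in $T$. The indicator has mean $\mathrm{cov}(s)$ given $Z$. Chebyshev's association inequality therefore gives
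$$\mathbb E\phi^I_s\ge\mathbb E[\bar\rho(T\mid Z)]\,\{\mathrm{cov}(s)-(1-\alpha)\}.$$
For $s>\hat s_{\rm IPCW}$, the left side is below $\mathrm{err}$. As $\bar\rho\ge1$, we get $\mathrm{cov}(s)\le1-\alpha+\mathrm{err}$. Now let $s\downarrow\hat s_{\rm IPCW}$. If $\hat s_{\rm IPCW}=\infty$, the coverage is zero. The claim for OR follows by taking expectations in (E.16).

(c) Let $s=s_\alpha>1$. Choose $x_0\in(0,s/2)$ such that $e^{-x}-1+x/s<0$ on $(0,x_0]$. Take $Z$ constant, $\Lambda_T(t)=t$, $\Lambda_C(t)=t\wedge x_0$ and $\xi_C=2$. Then $\rho_C(t)=e^{t\wedge x_0}$, and Assumption 2.7 holds for any law of $X=\xi_T$. Define
$$f(\xi)=\int_0^{x_0}\{\ell_x(\xi)-(1-x/s)\ell_0(\xi)\}\,e^x\,dx.$$
By the identity (E.17), $f(\xi)=O\{(\xi-1)^2\}$ near one, and $f(0+)<0$. Fix $\xi_0\in(0,1)$ with $f(\xi_0)<0$.

Let $\xi_T$ equal $\xi_0$ with small probability $p$, and $\xi_1$ otherwise. Since $\ell_0(1)=0$ and $\ell_0'(1)=-s$, we can choose $\xi_1=1+O(p)$ so that $\bar\ell(0)=p^2$. Then
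$$\mathrm{cov}(s_\alpha)=(1-\alpha)(1-p^2)<1-\alpha.$$
On the other hand, (E.18) gives
$$e^{s}\,\mathbb E\phi^A_s=-p\,f(\xi_0)+O(p^2)>0$$
for small $p$. By the law of large numbers, $\hat s_{\rm cap}=s_\alpha$ with probability tending to one. ∎
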